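# The Approximation Threshold of Multi-Source Data Selection: Keep Rate, Source Imbalance and Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source data selection keeps a few samples from each source so that the model trained on them predicts well on all the data. For Bayesian linear regression with the V-optimal criterion, the analysis of Cai et al. gives an approximation ratio of about $1/(2c^3)$, where $c$ measures the signal-to-noise ratio. We determine how far this can be improved. Suppose that each source keeps at least a $\delta$ fraction of its samples, and that its share of the total squared norm is at most $b$ times its share of the budget. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal polynomial-time ratio is

$$\Theta\Big(\max\Big\{\frac1c,\ \Big(\frac\delta c\Big)^{1/3},\ \sqrt{\frac\delta b},\ \delta\Big\}\Big),$$

with universal constants. For large $c$ and small $\delta$ we also find the leading constant. The threshold is $(2+o(1))\sqrt\delta$ for one source, and a second source can lower it to $(1+o(1))\delta$. When $b$ and $c$ are unrestricted, the threshold is exactly $\delta$ at every rational keep rate, and uniform sampling attains it.

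## 1 Introduction

Data selection replaces a large training set by a small subset on which a comparable model can be trained. In its bilevel form [2], the model is fitted on the subset and evaluated on the whole pool. Cai et al. [1] study the version with several sources and a separate budget for each. They optimize one categorical prior per source and give a guarantee for weakly submodular utilities.

The model for which they verify weak submodularity is Bayesian linear regression with the V-optimal criterion. Its utility is $(1/c,c)$-weakly submodular, so their ratio becomes $1/(2c^3-c^2+1)$. Other algorithms for weakly submodular functions give $1/(1+c^2)$ [4] and, most recently, order $(\log c)/c^2$ [5]. These results leave three issues open.

❶ **Vanishing Guarantees.** All these ratios tend to zero as the labels become less noisy, however much data is kept.

❷ **Unused Bilevel Structure.** The candidates for training are also the points on which the model is evaluated. Weak submodularity does not record this fact.

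❸ **Missing Lower Bounds.** Known hardness results concern abstract value oracles [7] or the remaining error [8]. They do not give the achievable fraction of this utility, or the cost of having several sources.

This leads to the following question.

> What is the best ratio that a polynomial-time algorithm can guarantee for multi-source V-optimal data selection?

We answer it in terms of $c$, the keep rate $\delta$ and the source imbalance $b$. Our contributions are as follows.

- We give a concave minorant of the categorical relaxation. Maximizing it attains, up to a universal constant, the ratio displayed in the abstract. This ratio stays positive as $c\to\infty$.
- We prove a matching lower bound for all $c$, $\delta$ and $b$, using at most two sources.
- For large $c$ and small $\delta$, the two bounds agree in the leading constant. In particular, $(2+o(1))\sqrt{K/n}$ is the threshold for maximizing the variance explained by $K$ of the $n$ columns of a matrix.
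- With no restriction on $b$ and $c$, we show that any constant improvement over the ratio of uniform sampling is NP-hard.

## 2 V-Optimal Data Selection: From Noise Level to Keep Rate

### 2.1 Background

The pool $\mathcal D$ indexes $n$ nonzero rational vectors $x_e$. It is partitioned into sources $\mathcal D_1,\dots,\mathcal D_h$ of sizes $n_i$, with budgets $1\le K_i\le n_i$. Put $K=\sum_iK_i$. A set $S$ is *feasible* if $|S\cap\mathcal D_i|\le K_i$ for all $i$.

Labels follow a linear model with prior $\mathcal N(0,I)$ and Gaussian noise of variance $\sigma^2$. A general prior covariance $\Lambda$ is handled by replacing $x_e$ with $\Lambda^{1/2}x_e$. Let $X$ have rows $x_e^\top$, and write

$$G=XX^\top,\qquad W_S=\sum_{e\in S}x_ex_e^\top,\qquad W=W_{\mathcal D},\qquad J_S=W_S(W_S+\sigma^2I)^{-1}.$$

Up to the factor $1/(2n)$, the utility in [1, Theorem 2] is

$$U(S)=\operatorname{tr}(WJ_S).$$

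It is monotone, and $\mathrm{OPT}$ denotes its maximum over feasible sets.

Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{x_e:e\in S\}$, so that $0\preceq J_S\preceq\Pi_S$. We also allow $\sigma=0$, with $J_S=\Pi_S$. For one source, this case is the maximization form of column subset selection [9].

An algorithm has *ratio* $\alpha$ if it returns a feasible $S$ with $\mathbb E\,U(S)\ge\alpha\,\mathrm{OPT}$.

### 2.2 Keep Rate and Source Imbalance

Let $s_e=\|x_e\|^2$. The *energy* of source $i$ is $E_i=\sum_{e\in\mathcal D_i}s_e$, and $E=\sum_iE_i$.

**Definition 1.** For $\delta\in(0,1]$, $b\in[1,\infty]$ and $c\in(1,\infty]$, the class $\mathcal I(\delta,b,c)$ consists of the instances satisfying

$$K_i\ge\delta n_i,\qquad \frac{E_i}{E}\le b\,\frac{K_i}{K},\qquad 1+\frac{s_e}{\sigma^2}\le c\qquad\text{for all } i\text{ and }e.$$

The case $c=\infty$ includes $\sigma=0$. Finite parameters are taken to be fixed rationals.

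The parameter $c$ is that of [1]. Every single-source instance satisfies the second condition with $b=1$. So do unit-norm data with budgets proportional to the source sizes. The class grows when $\delta$ decreases or when $b$ or $c$ increases.

The sharp threshold will be

$$\rho(\delta,b)=\frac{2\delta}{\omega+\sqrt\omega},\qquad \omega=\min\{1,\delta b\}.$$

We always have $\rho\le1$. If $b\ge1/\delta$, then $\rho=\delta$. If $b\le1/\delta$, then

$$\sqrt{\delta/b}\le\rho\le2\sqrt{\delta/b}.\tag{1}$$

## 3 A Concave Minorant via Categorical Priors

We use the sampling scheme of [1, 6]. Let $\mathcal P$ be the set of $p\ge0$ with $\sum_{e\in\mathcal D_i}p_e\le K_i$ for all $i$. Given $p\in\mathcal P$, make $K_i$ independent draws from source $i$. Each draw returns $e$ with probability $p_e/K_i$, and returns nothing with the remaining probability. The set $S_p$ of drawn samples is always feasible.

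Define

$$\mu_e(p)=\sigma^2+\frac{s_e+\sigma^2}{p_e},\qquad M=\sum_e\frac{x_ex_e^\top}{\mu_e(p)},\qquad F(p)=\operatorname{tr}\big[WM(I+M)^{-1}\big],$$

with $\mu_e=\infty$ when $p_e=0$. Thus $F$ treats the variance caused by sampling as additional label noise.

**Theorem 1 (Proof in Appendix B).** *The function $F$ is concave on $\mathcal P$, and $\mathbb E\,U(S_p)\ge F(p)$. For every $\epsilon>0$, it can be maximized within a factor $1-\epsilon$ in polynomial time.*

Our algorithm maximizes $F$ and returns $S_p$.

### 3.1 Approximation Guarantee at Every Noise Level

**Theorem 2 (Proof in Appendix C).** *On $\mathcal I(\delta,b,c)$, with $\rho=\rho(\delta,b)$,*

$$\max_{p\in\mathcal P}F(p)\ \ge\ \max\Big\{\frac1{c+1},\ \frac17\Big(\frac\delta c\Big)^{1/3},\ \frac{\rho}{1+11\rho^{1/4}}\Big\}\cdot\mathrm{OPT}.$$

**Remark 1.** For $\sigma=0$ and $b\le1/\delta$, no optimization is needed. The proof shows that sampling each source in proportion to $s_e$ captures a $\rho/(1+2\rho)$ fraction of the sum of the top $K$ eigenvalues of $W$. For $b=1$, this fraction is $2\sqrt\delta/(1+5\sqrt\delta)$.

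## 4 Matching Lower Bounds via Hidden Cancellation

Our hard instances contain two kinds of samples. *Bulk* samples carry almost all the energy, but any small set of them has low utility. *Probe* samples are short, and each consists of a faint useful component and a dominant nuisance component. Probes help only when their nuisance components cancel. The next lemma makes such cancellations hard to find.

**Lemma 1 (Proof in Appendix D).** *For every $\xi\in(0,1)$ there are an integer $Q$, a constant $\kappa\in(0,1]$ and a randomized polynomial-time map from 3SAT formulas to rational vectors $(z_{e,a})_{e\in[k],a\in[Q]}$ of norm at most one, with the following properties.*

1. *If the formula is satisfiable, there are $a_1,\dots,a_k$ such that $\{z_{e,a_e}\}_{e\in[k]}$ spans at most $\xi k$ dimensions.*
2. *Otherwise, with probability at least $0.99$, every $w$ with at most $k$ nonzero entries satisfies*
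$$\Big\|\sum_{e,a}w_{e,a}z_{e,a}\Big\|^2\ge\kappa\|\bar w\|^2,\qquad\text{where }\bar w_e=\sum_aw_{e,a}.$$

*The number $k$ can be made larger than any prescribed constant. The map can be made deterministic if $\kappa$ is allowed to be $2^{-\mathrm{poly}(k)}$.*

### 4.1 The Threshold with at Most Two Sources

**Theorem 3 (Proof in Appendix E).** *For every $\epsilon\in(0,1]$ there are $\delta_0\in(0,1)$ and $C\ge1$ such that the following hold for all $\delta\le\delta_0$ and $b\ge1$, with $\rho=\rho(\delta,b)$.*

1. *If $c\ge C\min\{b,1/\delta\}/\rho$, then no polynomial-time algorithm has ratio $(1+\epsilon)\rho$ on $\mathcal I(\delta,b,c)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *On the instances of $\mathcal I(\delta,b,\infty)$ with $\sigma=0$, attaining this ratio is NP-hard under deterministic reductions.*

*Both statements hold with at most two sources, with one source if $b=1$, and with $n_i=\lfloor K_i/\delta\rfloor$ for all $i$.*

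**Corollary 1 (Proof in Appendix E).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal polynomial-time ratio on $\mathcal I(\delta,b,c)$ is within universal constant factors of*

$$\psi=\max\big\{1/c,\ (\delta/c)^{1/3},\ \sqrt{\delta/b},\ \delta\big\}.$$

With $\bar b=\min\{b,1/\delta\}$, the regimes are as follows.

| Range of $c$ | Order of the optimal ratio |
|---|---|
| $c\le\delta^{-1/2}$ | $1/c$ |
| $\delta^{-1/2}\le c\le\bar b^{3/2}\delta^{-1/2}$ | $(\delta/c)^{1/3}$ |
| $c\ge\bar b^{3/2}\delta^{-1/2}$ | $\sqrt{\delta/\bar b}$ |

**Remark 2.** Since $\rho\le2\sqrt\delta$, Theorems 2 and 3 agree in the leading constant as $\delta\to0$, uniformly in $b$. By the middle row, the condition on $c$ in Theorem 3 has the optimal order. That row disappears for a single source.

### 4.2 An Exact Threshold at Every Keep Rate

Let $\phi_e=x_e^\top J_{\mathcal D}x_e$. This is the drop in expected squared prediction error at $x_e$ between the untrained model and the model trained on all the data. It is the analogue here of the reducible loss of [1, 17], evaluated at the empty set.

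**Theorem 4 (Proof in Appendix F).** *Let $\delta\in(0,1)$ be rational.*

1. *Every $S$ satisfies $U(S)\ge\sum_{e\in S}\phi_e$, with equality for $S=\mathcal D$. Hence, on $\mathcal I(\delta,\infty,\infty)$, keeping the $K_i$ largest scores of each source has ratio $\delta$. So does keeping a uniformly random $K_i$-subset of each source.*
2. *For every $\epsilon>0$, attaining ratio $\delta+\epsilon$ on this class is NP-hard.*

## 5 Conclusion

We determined the approximability of multi-source V-optimal data selection up to universal constants, and sharply when the noise and the keep rate are small. As a function of $c$ alone, the ratio of [1] can be raised from order $c^{-3}$ to order $c^{-1}$, and no further. Because the pool is also the evaluation set, the keep rate gives a guarantee that survives as the noise vanishes. This guarantee is about $2\sqrt\delta$ for balanced sources and falls to $\delta$ for unbalanced ones.

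# Appendix

## A Related Work

**Weakly Submodular Maximization.** For one source, greedy selection has ratio $1-e^{-1/c}$ [3], so the order $1/c$ is not new in that case. For partition constraints, the closest guarantees are those of [1, 4, 5, 6]. The oracle bound of [7] does not apply to explicitly given regression instances.

**Experimental Design and Sparse Regression.** The reconstruction form of $U$ used below comes from transductive experimental design [12]. Our function $F$ modifies the perspective relaxation of [14, 15] by adding the sampling variance to its penalty. Bansal and Xu [8] prove hardness of minimizing the A- and E-criteria under partition constraints. The reduction for Theorem 4 is similar in spirit, since it also encodes a linear system in vectors of very different scales. Label Cover has been used for sparse approximation in [25].

**Column Subset Selection.** The variance calculation in Appendix B and the use of length-squared sampling follow [13]. Altschuler et al. [9] analyze explained variance in terms of the conditioning of an optimal set. Earlier hardness results exclude exact algorithms [11] and, under the Unique Games Conjecture, approximation schemes [10]. Gram matrices of the form identity plus low rank, like that of our bulk samples, are standard in existential lower bounds [16]. Here they are combined with a subset that is much better but hard to find.

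## B Proof of Theorem 1

The standard ridge regression identity states that

$$y^\top J_Sy=\max_{w\in\mathbb R^S}\Big\{2\Big\langle y,\sum_ew_ex_e\Big\rangle-\Big\|\sum_ew_ex_e\Big\|^2-\sigma^2\|w\|^2\Big\}.\tag{2}$$

For an $n\times n$ matrix $B$ with rows $B_e$, and for $\mu\in[0,\infty]^n$, define

$$\begin{aligned}\mathcal V(B,\mu)&=E-\|X-B^\top X\|_F^2-\sum_e\mu_e\|B_e\|^2\\&=2\operatorname{tr}(GB)-\operatorname{tr}(B^\top GB)-\sum_e\mu_e\|B_e\|^2.\end{aligned}$$

Here $\mu_e=\infty$ forces $B_e=0$.

Sum (2) over all samples $y=x_f$. This gives $U(S)=\max_B\mathcal V(B,\mu)$, where $\mu_e=\sigma^2$ on $S$ and $\mu_e=\infty$ elsewhere. The same identity for the vectors $x_e/\sqrt{\mu_e(p)}$ with unit noise gives

$$F(p)=\max_B\mathcal V(B,\mu(p)).\tag{3}$$

**Concavity.** The function $\|B_e\|^2/p_e$ is jointly convex in $(B_e,p_e)$. Hence $\mathcal V(B,\mu(p))$ is jointly concave, and maximizing over $B$ preserves concavity.

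**Sampling.** Let $N_e$ count the draws that return $e$. The counts are multinomial within each source and independent across sources. Thus $\mathbb EN=p$ and $\operatorname{Cov}(N)\preceq\operatorname{diag}(p)$.

Let $B$ attain (3). Put $\hat B_e=N_eB_e/p_e$, with $\hat B_e=0$ if $p_e=0$. The rows of $\hat B$ vanish outside $S_p$, and $\mathbb E\hat B=B$. The covariance bound gives

$$\mathbb E\|X-\hat B^\top X\|_F^2\le\|X-B^\top X\|_F^2+\sum_e\frac{s_e\|B_e\|^2}{p_e},\qquad \mathbb E\|\hat B_e\|^2\le\Big(1+\frac1{p_e}\Big)\|B_e\|^2.$$

Using $\hat B$ in the formula for $U(S_p)$ yields $\mathbb E\,U(S_p)\ge\mathcal V(B,\mu(p))=F(p)$.

**Computation.** The value of $F$ is computable exactly, and

$$\frac{\partial F}{\partial p_e}=\frac{s_e+\sigma^2}{(s_e+\sigma^2+\sigma^2p_e)^2}\;x_e^\top(I+M)^{-1}W(I+M)^{-1}x_e\in[0,E].$$

Its value at $p_e=1/n$ is a positive rational of polynomial bit length. The ellipsoid method [23] therefore maximizes $F$ within a factor $1-\epsilon$ in polynomial time. ∎

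## C Proof of Theorem 2

Let $V=\max_{\mathcal P}F$. Let $T_j$ be the sum of the $j$ largest eigenvalues of $G$. The matrices $G$ and $W$ have the same nonzero eigenvalues, so Ky Fan's inequality gives $\mathrm{OPT}\le T_K$.

Optimizing (3) over the scalar multiples of a matrix $B$ gives

$$V\ge F(p)\ge\frac{(\operatorname{tr}GB)^2}{\operatorname{tr}(B^\top GB)+\sum_e\mu_e(p)\|B_e\|^2}.\tag{4}$$

Define $p^\circ\in\mathcal P$ by

$$p^\circ_e=\frac{K_i(s_e+\sigma^2)}{E_i+n_i\sigma^2}\qquad(e\in\mathcal D_i).$$

Put $\nu=2K\sigma^2/(\delta E)$ and $\bar\mu=\max_e\mu_e(p^\circ)$. For $e\in\mathcal D_i$,

$$\mu_e(p^\circ)=\sigma^2+\frac{E_i+n_i\sigma^2}{K_i}\le\frac{E_i}{K_i}+\frac{\nu E}{K}.$$

Definition 1 now gives the following bounds, the last one for $c<\infty$:

$$\bar\mu\le\frac{(b+\nu)E}{K},\qquad\sum_e\mu_e(p^\circ)\le\frac{(1+\nu)E}{\delta},\qquad\bar\mu\le\frac{2c\sigma^2}{\delta}.\tag{5}$$

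**Lemma 2.** *If $b\le1/\delta$, then $T_K\le\big(2+(1+\nu)/\rho\big)F(p^\circ)$.*

*Proof.* Let $P$ project onto $K$ top eigenvectors of $G$, and take $B=P+\sqrt\omega I$. Put $\alpha=\operatorname{tr}(GB)=T_K+\sqrt\omega E$. Since $B^2\preceq(1+\sqrt\omega)B$, we have $\operatorname{tr}(BGB)\le(1+\sqrt\omega)\alpha$.

Also $\|B_e\|^2=(1+2\sqrt\omega)P_{ee}+\omega$. By (5) and $\omega=\delta b$,

$$\sum_e\mu_e(p^\circ)\|B_e\|^2\le(1+2\sqrt\omega)K\bar\mu+\omega\sum_e\mu_e(p^\circ)\le2(1+\sqrt\omega)(1+\nu)bE.$$

We have $\alpha\ge T_K$ and $\alpha^2\ge4\sqrt\omega ET_K$. Hence (4) gives

$$\frac{T_K}{F(p^\circ)}\le(1+\sqrt\omega)\Big(1+\frac{(1+\nu)b}{2\sqrt\omega}\Big)\le2+\frac{1+\nu}{\rho}.\qquad∎$$

**Lemma 3.** *If $\sigma>0$, then $\mathrm{OPT}\le(c+1)V$ and $\mathrm{OPT}\le3\big(1+(\bar\mu/\sigma^2)^{1/3}\big)V$.*

*Proof.* First let $S$ be feasible, with $s_e\le R\sigma^2$ on $S$. Then $\mathbf 1_S\in\mathcal P$, and $\mu_e(\mathbf 1_S)\le(R+2)\sigma^2$ on $S$. Take the matrix $B$ attaining $U(S)$ and use $B/(R+2)$ in (3). This gives

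$$U(S)\le(R+2)V.\tag{6}$$

The choice $R=c-1$ proves the first claim.

Now take $R=(\bar\mu/\sigma^2)^{1/3}\ge1$. Split an optimal set into $S_{\rm lo}$, on which $s_e\le R\sigma^2$, and the remainder $S_{\rm hi}$. Let $j=|S_{\rm hi}|$. By (6), we may assume $j\ge1$.

The matrix $J_{S_{\rm lo}\cup S_{\rm hi}}-J_{S_{\rm lo}}$ lies between $0$ and $I$. It has rank at most $j$, because $J_S=I-\sigma^2(W_S+\sigma^2I)^{-1}$. Therefore

$$\mathrm{OPT}\le U(S_{\rm lo})+T_j.$$

Apply (4) with $p=\mathbf 1_{S_{\rm hi}}$ and $B=\operatorname{diag}(p)$. Since $s_e\ge\sigma^2$ on $S_{\rm hi}$,

$$V\ge\frac{\big(\sum_{e\in S_{\rm hi}}s_e\big)^2}{\sum_{e\in S_{\rm hi}}(2s_e+2\sigma^2)}\ge\frac{jR\sigma^2}{4}.$$

Apply (4) again with $p^\circ$ and the projection onto $j$ top eigenvectors of $G$. This gives $V\ge T_j^2/(T_j+j\bar\mu)$, and so

$$T_j\le V+\sqrt{j\bar\mu V}\le V\Big(1+2\sqrt{\bar\mu/(R\sigma^2)}\Big)=(1+2R)V.$$

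Adding (6) for $S_{\rm lo}$ proves the second claim. ∎

For the last lemma, put $A=G+\sigma^2I$ and $H=GA^{+}$, where $A^+$ is the pseudoinverse. Then

$$AH^2=GH=XJ_{\mathcal D}X^\top,\qquad\operatorname{tr}(GH)=U(\mathcal D).$$

We use a trace inequality of Chebyshev type (cf. [22]). For every symmetric $D$,

$$\operatorname{tr}(DADH^2)\le\operatorname{tr}(D^2AH^2).\tag{7}$$

To see this, work in an eigenbasis of $G$, in which $A$ and $H$ have diagonal entries $a_i$ and $h_i$. The right side minus the left side equals $\frac12\sum_{i,j}D_{ij}^2(a_i-a_j)(h_i^2-h_j^2)$. Each term is nonnegative, since $a_i$ and $h_i^2$ are nondecreasing functions of the corresponding eigenvalue of $G$.

**Lemma 4.** $U(\mathcal D)\le(1+1/\delta)V$.

*Proof.* Taking $D$ to be a coordinate projection in (7) gives $A_{ee}(H^2)_{ee}\le(GH)_{ee}$. Use $p_e=\delta$ and $B=H$ in (4). The numerator is $U(\mathcal D)^2$. The denominator is

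$$\operatorname{tr}(AH^2)+\frac1\delta\sum_eA_{ee}(H^2)_{ee}\le\Big(1+\frac1\delta\Big)U(\mathcal D).\qquad∎$$

*Proof of Theorem 2.* The first two bounds are trivial for $c=\infty$. Otherwise they follow from Lemma 3 and (5), because $3\big(1+(2c/\delta)^{1/3}\big)\le7(c/\delta)^{1/3}$.

For the third bound we must show $\mathrm{OPT}/V\le\rho^{-1}+11\rho^{-3/4}$. If $b>1/\delta$, this follows from Lemma 4. Suppose $b\le1/\delta$.

- If $\nu\le\rho^{1/4}$, Lemma 2 gives $\mathrm{OPT}/V\le\rho^{-1}+3\rho^{-3/4}$.
- If $\nu>\rho^{1/4}$, then $\sigma>0$. By (5) and (1),
$$\frac{\bar\mu}{\sigma^2}\le\frac2\delta\Big(\frac b\nu+1\Big)\le\frac{4b}{\delta}\rho^{-1/4}\le16\rho^{-9/4}.$$
Lemma 3 then gives $\mathrm{OPT}/V\le11\rho^{-3/4}$. ∎

## D Proof of Lemma 1

We use two published results.

**Label Cover [18, 19, 20].** For every $\eta>0$ there are constants $Q,\Delta$ and a polynomial-time reduction from 3SAT with the following output. It is a bipartite graph of maximum degree at most $\Delta$, with a map $f_e:[Q]\to[Q]$ on each edge $e=(u,v)$. A labeling $(a_v)$ satisfies $e$ if $f_e(a_u)=a_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction.

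**Restricted isometry [21].** For every integer $\ell\ge2$ there is an integer $g$ with the following property. With probability $1-e^{-\Omega(k)}$, a uniformly random $(k/\ell)\times k$ sign matrix $\Sigma$ satisfies

$$\frac{k}{2\ell}\|t\|^2\le\|\Sigma t\|^2\le\frac{2k}{\ell}\|t\|^2$$

for all $t$ with at most $\lceil k/g\rceil$ nonzero entries.

### D.1 Construction

Take $\ell=\lceil3/\xi\rceil$ and the corresponding $g$. Then set $L=4\ell g$ and $\eta=1/(2gL^2)$.

Start from Label Cover with soundness $\eta$. Replace each edge by $\ell$ parallel copies, and take disjoint copies of the instance to make it large. Neither step changes its value. Identify the edges with $[k]$. Now $\ell$ divides $k$ and every degree $d_v$.

*Local vectors.* If $e$ is the $j$-th edge at $v$, let $\varphi_{v,e}$ be $(1,j,\dots,j^{d_v/\ell-1})$, divided by a common integer so that all norms are at most $1/2$. Any $d_v/\ell$ of the vectors at $v$ are linearly independent. Since degrees are bounded, there is a constant $\kappa_0\in(0,1]$ such that

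$$\Big\|\sum_{e\ni v}t_e\varphi_{v,e}\Big\|^2\ge\kappa_0\|t\|^2\quad\text{whenever }|\operatorname{supp}t|\le d_v/\ell.\tag{8}$$

*Global vectors.* Let $\Gamma=\Sigma/\lceil\sqrt{8gk/\ell}\,\rceil$. Its columns $\Gamma_e$ always have norm at most $1/2$. On the restricted isometry event, splitting a vector into $g$ sparse pieces gives $\|\Sigma\|_{\rm op}^2\le2gk/\ell$. Hence, with $\kappa_1=1/(64g)$,

$$\|\Gamma\|_{\rm op}\le\tfrac12,\qquad\|\Gamma t\|^2\ge\kappa_1\|t\|^2\quad\text{whenever }|\operatorname{supp}t|\le k/g.\tag{9}$$

For the deterministic version, take $g=\ell$ and let $\Gamma$ be a scaled $(k/\ell)\times k$ integer Vandermonde matrix with nodes $1,\dots,k$. Before scaling, its maximal minors are nonzero integers and its entries have polynomial bit length. Thus (9) holds with $\kappa_1=2^{-\mathrm{poly}(k)}$.

*The vectors $z_{e,a}$.* The ambient space is an orthogonal sum of blocks. There is one block $\mathbb R^{d_v/\ell}$ for each vertex–label pair $(v,a)$, and one global block $\mathbb R^{k/\ell}$. For $e=(u,v)$, the vector $z_{e,a}$ has three nonzero components:

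- $\varphi_{u,e}$ in block $(u,a)$;
- $\varphi_{v,e}$ in block $(v,f_e(a))$;
- $\Gamma_e$ in the global block.

### D.2 Completeness

Given a labeling that satisfies all edges, choose $a_e=a_u$ for $e=(u,v)$. The chosen vectors use one block per vertex, together with the global block. They span at most $\sum_vd_v/\ell+k/\ell=3k/\ell\le\xi k$ dimensions.

### D.3 Soundness

Assume that the formula is unsatisfiable and that (9) holds. Let $|\operatorname{supp}w|\le k$, and put $Z=\|\sum_{e,a} w_{e,a}z_{e,a}\|^2$.

Call block $(v,a)$ *heavy* if more than $d_v/\ell$ of the vectors indexed by $\operatorname{supp}w$ use it. Let $\mathcal A_v$ be the set of labels of heavy blocks at $v$. Call $e=(u,v)$ *bad* if $f_e(a)\in\mathcal A_v$ for some $a\in\mathcal A_u$, and *good* otherwise.

*There are at most $k/g$ bad edges.* Each vector uses one block on each side of the graph. So on either side, $\sum_v|\mathcal A_v|d_v\le\ell k$. By Markov's inequality, at most $2\ell k/L=k/(2g)$ edges have an endpoint with $|\mathcal A_v|>L$.

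Label each vertex independently and uniformly from $\mathcal A_v$, or arbitrarily if that set is empty. Each remaining bad edge is satisfied with probability at least $1/L^2$. There are therefore at most $\eta L^2k=k/(2g)$ such edges.

*Good edges.* Write $w'_{e,a'}=\sum_{a:f_e(a)=a'}w_{e,a}$. The component of $\sum w_{e,a}z_{e,a}$ in a left block $(u,a)$ is $\sum_{e\ni u}w_{e,a}\varphi_{u,e}$. In a right block $(v,a')$ it is $\sum_{e\ni v}w'_{e,a'}\varphi_{v,e}$. Applying (8) to all blocks that are not heavy gives

$$Z\ge\kappa_0\sum_{e=(u,v)}\Big(\sum_{a\notin\mathcal A_u}w_{e,a}^2+\sum_{a'\notin\mathcal A_v}(w'_{e,a'})^2\Big).$$

For every edge,

$$\bar w_e=\sum_{a'\notin\mathcal A_v}w'_{e,a'}+\sum_{a:f_e(a)\in\mathcal A_v}w_{e,a}.$$

If $e$ is good, every $a$ in the last sum lies outside $\mathcal A_u$. There are at most $2Q$ terms in total, so Cauchy–Schwarz gives $\|\bar w_{\rm good}\|^2\le2QZ/\kappa_0$.

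*Bad edges.* The global component is $\Gamma\bar w$. By (9),

$$\sqrt{\kappa_1}\,\|\bar w_{\rm bad}\|\le\|\Gamma\bar w\|+\|\Gamma\bar w_{\rm good}\|\le\sqrt Z+\|\bar w_{\rm good}\|.$$

The last two bounds give $\|\bar w\|^2\le8QZ/(\kappa_0\kappa_1)$. Take $\kappa=\kappa_0\kappa_1/(8Q)$. ∎

## E Proof of Theorem 3 and Corollary 1

Since the classes are nested, we may assume $b\le1/\delta$. We may also assume that $\epsilon$ is rational. Apply Lemma 1 with $\xi=\epsilon/20$ and $k\ge2b/\xi$, and set $\delta_0=\xi/Q$. Define

$$\lambda=1+\frac1{\sqrt\omega},\qquad m=\Big\lfloor\frac{(1-\xi)k}{\omega}\Big\rfloor,\qquad r=\lfloor\omega m\rfloor.$$

Then $\rho=2/(b\lambda)$ and $(1-2\xi)k\le r\le\min\{k,m\}$. We first describe the instance with real entries and round them in Section E.4.

### E.1 Construction

Choose orthonormal $q_1,\dots,q_r\in\mathbb R^m$ such that $P=\sum_eq_eq_e^\top$ has constant diagonal $r/m$. For $r=m$, use the standard basis. For $r<m$, use the normalized discrete sine and cosine vectors of frequencies $1,\dots,\lfloor r/2\rfloor$, adding the normalized constant vector if $r$ is odd. Put $q_e=0$ for $r<e\le k$, and let $Y=I+(\lambda-1)P$.

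Let $\zeta,\tau,\sigma$ be, in turn, the largest integer powers of two satisfying

$$\zeta^2\le\frac{\xi}{2Qb},\qquad\tau^2\le\frac{\xi\kappa}{b\lambda},\qquad\sigma^2\le\xi\zeta^2\tau^2.$$

For part 2 of the theorem, use the deterministic form of Lemma 1 and take $\sigma=0$ instead.

The bulk samples and the probe samples are, respectively,

$$y_j=Y^{1/2}\mathbf e_j\oplus0\quad(j\in[m]),\qquad x_{e,a}=\zeta(\tau q_e\oplus z_{e,a})\quad(e\in[k],\ a\in[Q]).$$

We extend $Y$ and $P$ by zero to the whole space. The probes have total energy at most $2Qk\zeta^2\le\xi k/b$.

Let $K_1=\lceil k/b\rceil$ and $K_2=k-K_1$. Source 1 contains the bulk and all probes with $e\le K_1$. Source 2 contains the other probes. It is omitted if $K_2=0$, as happens when $b=1$.

We check the three conditions of Definition 1.

- Since $Q\le\xi/\delta$, we have $n_1=m+QK_1\le K_1/\delta$ and $n_2=QK_2\le K_2/\delta$.
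- We have $E_1/E\le1\le bK_1/k$. Also $E\ge m\ge k/2$ and $E_2\le\xi K_2$, so $E_2/E\le2\xi K_2/k$.
- All squared norms are at most $2$. In part 1, we have $1+2/\sigma^2=O_\epsilon(b^2\lambda)=O_\epsilon(b/\rho)$, which determines $C$.

### E.2 Completeness

Suppose that the formula is satisfiable, and let $S=\{(e,a_e):e\in[k]\}$. This set is feasible.

The vectors $w\in\mathbb R^r$ with $\sum_{e\le r}w_ez_{e,a_e}=0$ form a subspace of dimension at least $r-\xi k\ge(1-3\xi)k$. For a unit vector $w$ in this subspace, $y=\sum_ew_eq_e\oplus0$ is a unit vector in the range of $P$, and

$$\sum_ew_ex_{e,a_e}=\zeta\tau y.$$

Using the best multiple of $w$ in (2) gives

$$y^\top J_Sy\ge\frac{\zeta^2\tau^2}{\zeta^2\tau^2+\sigma^2}\ge\frac1{1+\xi}.$$

The map $w\mapsto y$ is an isometry, and $W\succeq Y\succeq\lambda P$. Therefore

$$\mathrm{OPT}\ge\lambda\operatorname{tr}(PJ_S)\ge\frac{1-3\xi}{1+\xi}\,\lambda k.\tag{10}$$

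### E.3 Soundness

Suppose that property 2 of Lemma 1 holds. Let $S$ be feasible, and let $S_0$ be its bulk part. Then $|S_0|\le K_1$ and $|S|\le k$. Write $\Pi_S=\Pi_{S_0}+\Pi'$. The probes contribute at most their total energy to the trace defining $U$, so

$$U(S)\le\operatorname{tr}(Y\Pi_{S_0})+\operatorname{tr}(Y\Pi')+\xi k/b.$$

*The bulk part.* Let $t_1,\dots,t_{|S_0|}$ be the eigenvalues of the principal submatrix $P_{S_0S_0}$. Their mean is $r/m\le\omega$. On $\mathbb R^m$ we have $Y^2=I+(\lambda^2-1)P$, so

$$\operatorname{tr}(Y\Pi_{S_0})=\operatorname{tr}\big[(Y_{S_0S_0})^{-1}(Y^2)_{S_0S_0}\big]=\sum_j\Big(\lambda+1-\frac{\lambda}{1+(\lambda-1)t_j}\Big).$$

The summand is increasing and concave in $t_j$, and it equals $2$ at $t_j=\omega$. Jensen's inequality bounds the sum by $2K_1$.

*The probe part.* The projection $\Pi'$ has rank at most $k$. Each vector in its range has the form

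$$\tau(I-\Pi_{S_0})\sum_e\bar w_eq_e\ \oplus\ \sum_{e,a}w_{e,a}z_{e,a},\qquad|\operatorname{supp}w|\le k.$$

The first component has squared norm at most $\tau^2\|\bar w\|^2$. The second has squared norm at least $\kappa\|\bar w\|^2$. So a unit vector in this range has squared norm at most $\tau^2/\kappa$ in $\mathbb R^m$. It follows that

$$\operatorname{tr}(Y\Pi')\le k\lambda\tau^2/\kappa\le\xi k/b.$$

Since $2K_1\le2k/b+2\le(2+\xi)k/b$, we obtain

$$\mathrm{OPT}\le(2+3\xi)k/b.\tag{11}$$

### E.4 Completing the Reduction

The bound in (11) divided by the bound in (10) is

$$\rho\cdot\frac{(1+3\xi/2)(1+\xi)}{1-3\xi}\le(1+7\xi)\rho.$$

To obtain rational data, round the entries of the $y_j$ and the $q_e$ to multiples of $2^{-k}$ before forming the probes. The Gram matrices of $(y_j)_{j\le m}$ and $(q_e)_{e\le r}$ have eigenvalues in $[1,\lambda]$. Thus these Gram matrices, the matrix $\sum_jy_jy_j^\top$ and the projections $P$ and $\Pi_{S_0}$ change by $o(1)$ in operator norm, uniformly in $S_0$. The $z_{e,a}$ are unchanged, so the cancellations remain exact. The arguments for (10) and (11) therefore lose only factors $1+o(1)$.

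Next, pad each source to size $\lfloor K_i/\delta\rfloor$ with vectors on new coordinates, of total energy $o(1)$. This changes each utility by $o(1)$ and preserves the conditions of Definition 1. For large $k$, the ratio of the two bounds is below $(1+\epsilon/2)\rho$. This proves part 2.

For part 1, suppose that an algorithm has ratio $(1+\epsilon)\rho$. Its value never exceeds $\mathrm{OPT}$, so it exceeds $(1+\epsilon/2)\rho\,\mathrm{OPT}$ with probability at least $\epsilon\rho/2$. Run it $O(1/(\epsilon\rho))$ times and compare the values found with the soundness bound. This decides 3SAT with bounded error. ∎

### E.5 Proof of Corollary 1

Theorems 1 and 2, together with $\rho\ge\max\{\sqrt{\delta/b},\delta\}$, give ratio $\psi/13$.

For the converse, take $C$ and $\delta_0$ from Theorem 3 with $\epsilon=1$. Choose a rational $t\in[C\psi,2C\psi]$. If $t>\delta_0$, then $\psi$ exceeds a universal constant and there is nothing to prove. Otherwise, set

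$$b'=\max\{1,\delta/t^2\},\qquad\delta'=b't^2=\max\{t^2,\delta\}.$$

Since $t\ge\sqrt{\delta/b}$, we have $b'\le b$. Since $\delta\le t\le\delta_0$, we have $\delta\le\delta'\le\delta_0$ and $\delta'b'\le1$. By (1), $t\le\rho(\delta',b')\le2t$. Finally, $t\ge C/c$ and $t^3\ge C\delta/c$ give

$$\frac{Cb'}{\rho(\delta',b')}\le C\max\Big\{\frac1t,\frac\delta{t^3}\Big\}\le c.$$

Theorem 3 therefore excludes ratio $4t\le8C\psi$ on $\mathcal I(\delta',b',c)\subseteq\mathcal I(\delta,b,c)$. ∎

## F Proof of Theorem 4

**Part 1.** Let $D=\operatorname{diag}(\mathbf 1_S)$, and use $B=DH$ in the formula for $U(S)$ from Appendix B. By (7) and $AH^2=GH$,

$$U(S)\ge2\operatorname{tr}(DGH)-\operatorname{tr}(DADH^2)\ge\operatorname{tr}(DGH)=\sum_{e\in S}\phi_e.$$

The scores are nonnegative and sum to $U(\mathcal D)\ge\mathrm{OPT}$. Both rules keep at least a $\delta$ fraction of each source's total score, the second in expectation.

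**Part 2.** Write $\delta=K_0/n_0$ with $1\le K_0<n_0$. We reduce from the NP-complete Partition problem [24]. Given positive integers $a_1,\dots,a_N$, it asks whether $\sum_j\pm a_j=0$ for some choice of signs. Put $a_*=1+\sum_ja_j$.

For $w\in\mathbb R^{[N]\times[n_0]}$, write $w_0=w_{1,1}+w_{1,2}$. Let $L$ be the integer matrix for which $Lw$ lists the following quantities:

- $w_{j,1}+w_{j,2}-w_0$, for each $j$;
- $w_{j,l}-w_0$, for each $j$ and $3\le l\le K_0+1$;
- $w_{j,l}$, for each $j$ and $l>K_0+1$;
- $\sum_ja_j(w_{j,1}-w_{j,2})$.

Call $w$ *admissible* if it has at most $K_0$ nonzero entries for each $j$. A solution of Partition gives an admissible zero–one vector with $w_0=1$ and $Lw=0$.

If there is no solution, every admissible $w$ satisfies

$$\|Lw\|\ge|w_0|/a_*.\tag{12}$$

Otherwise, scale $w$ so that $w_0=1$ and $\|Lw\|<1/a_*$. For each $j$, the $K_0-1$ entries $w_{j,3},\dots,w_{j,K_0+1}$ are then nonzero. So at most one of $w_{j,1},w_{j,2}$ is nonzero, and their difference is within $1/a_*$ of a sign $\varsigma_j$. This gives $|\sum_ja_j\varsigma_j|<1$. The sum is an integer, so it is zero, a contradiction.

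Now take $\sigma=0$ and $n_0$ mutually orthogonal copies of one space. Copy $t$ contains the unit vector $y_t=1\oplus0$ and the probes

$$\zeta\big(\tau\,\mathbb 1[j=1,\ l\le2]\ \oplus\ L_{j,l}\big),$$

where $L_{j,l}$ is the column of $L$ indexed by $(j,l)$. The vectors $y_t$ form one source. For each $t$ and $j$, the corresponding $n_0$ probes form another source. Every budget is $K_0$.

Let $\xi=\epsilon/3$. Choose positive rationals $\tau,\zeta$ of polynomial bit length such that $\tau^2a_*^2\le\xi$ and the probes have total energy at most $\xi$.

If Partition has a solution, a feasible set of probes spans every $y_t$. Hence $\mathrm{OPT}\ge n_0$.

If it has none, let $S$ be feasible. For each unselected $y_t$, the vectors of copy $t$ spanned by $S$ have the form $\tau w_0\oplus Lw$ with $w$ admissible. By (12), $y_t^\top\Pi_Sy_t\le\tau^2a_*^2\le\xi$. Therefore

$$U(S)\le K_0+n_0\xi+\xi<(\delta+\epsilon)n_0.\qquad∎$$

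## G Limitations

The algorithms use the linear V-optimal model and are not claimed for general weakly submodular utilities or neural networks. The lower bounds are worst-case statements, and the hard instances use samples of unequal norms. For finite $c$ the reduction is randomized. We determine the leading constant only in the regimes of Theorems 3 and 4. In particular, the constant in the cube-root regime remains open.
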